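\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Lr}{\mathcal{L}_{\rho}}
\newcommand{\E}{\mathcal{E}}

\begin{document}
\begin{frontmatter}

\title{A short proof of fast rates and trajectory convergence for a Tikhonov regularized inertial primal-dual dynamical system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhu, Hu and Fang proved that the trajectory of an inertial primal-dual system with time scaling and rapidly vanishing Tikhonov regularization satisfies fast convergence rates and converges weakly to a primal-dual solution. We give a short proof of this theorem. The usual energy is centered at an arbitrary point instead of a saddle point. Up to an integrable error it decreases while its gap term is positive, and it is bounded above for a trivial reason at all other times. The resulting inequality gives the rates and shows that every weak cluster point is a saddle point. It replaces the separate analyses of the constraint, the gradient and the multiplier in earlier proofs. Weak convergence is obtained in any Hilbert space, for critical parameters as well, and without a Lipschitz gradient. As a complement, we treat the selection of the minimal norm solution under slowly vanishing regularization.
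\end{abstract}

\end{frontmatter}

\section{Introduction}
\subsection{Problem statement and motivation}

Let $\X$ and $\Y$ be real Hilbert spaces, and give $\X\times\Y$ its product Hilbert structure. Let $f:\X\to\mathbb{R}$ be convex and continuously differentiable, let $A:\X\to\Y$ be a bounded linear operator with adjoint $A^T$, and let $b\in\Y$. The problem
\begin{equation}\label{P}
\min_{x\in\X} f(x)\quad\text{s.t.}\quad Ax=b
\end{equation}
has the augmented Lagrangian
\[
\Lr(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle+\frac{\rho}{2}\|Ax-b\|^2,\qquad \rho\ge0 .
\]
We write $\mathcal{L}=\mathcal{L}_0$ and denote the optimal value by $f^*$. For every $\rho\ge0$, the saddle points of $\Lr$ form the set of primal-dual solutions
\[
\Omega=\{(x^*,\lambda^*):\ \nabla f(x^*)+A^T\lambda^*=0,\ Ax^*=b\}.
\]
If $(x^*,\lambda^*)\in\Omega$ and $\tilde x$ solves Problem \eqref{P}, then $\mathcal{L}(\tilde x,\lambda^*)=f^*=\min\mathcal{L}(\cdot,\lambda^*)$, so $(\tilde x,\lambda^*)\in\Omega$. In particular,
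\begin{equation}\label{same}
A^T\lambda_1=-\nabla f(x_1)=A^T\lambda_2\qquad\text{for all }(x_1,\lambda_1),(x_2,\lambda_2)\in\Omega .
\end{equation}

Zhu, Hu and Fang \cite{ZHF} attached to Problem \eqref{P} the system
\begin{equation}\label{S}
\begin{cases}
\ddot x+\dfrac{\alpha}{t}\dot x=-\beta(t)\big(\nabla f(x)+A^T(\lambda+\theta t\dot\lambda)+\rho A^T(Ax-b)+\epsilon(t)x\big),\\[6pt]
\ddot\lambda+\dfrac{\alpha}{t}\dot\lambda=\beta(t)\big(A(x+\theta t\dot x)-b\big),
\end{cases}
\end{equation}
where $t\ge t_0>0$. By a solution we mean a $C^2$ solution $z=(x,\lambda)$ on $[t_0,+\infty)$. Every global strong solution is of this kind, because the data are continuous. We work under the following assumption.

\begin{assumption}\label{A}
The set $\Omega$ is nonempty, $\alpha>1$, $\theta\ge\frac1{\alpha-1}$ and $\rho\ge0$. The function $\epsilon\ge0$ is $C^1$, nonincreasing, and tends to zero. The function $\beta>0$ is $C^1$ and satisfies
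\begin{equation}\label{scal}
t\dot\beta(t)\le\frac{1-2\theta}{\theta}\,\beta(t),\qquad t\ge t_0 .
\end{equation}
\end{assumption}

The central result of \cite{ZHF} concerns the regime
\begin{equation}\label{fast}
\int_{t_0}^{+\infty}t\beta(t)\epsilon(t)\,dt<+\infty,\qquad \lim_{t\to+\infty}t^2\beta(t)=+\infty .
\end{equation}
It consists of fast rates \cite[Theorems 3.1 and 4.1]{ZHF} and the weak convergence of $z(t)$ to a point of $\Omega$ \cite[Theorem 4.2]{ZHF}. For weak convergence, that paper also assumes that $\nabla f$ is Lipschitz continuous, $\alpha>3$, $\frac1{\alpha-1}<\theta<\frac12$, $\rho>0$, $\beta$ is nondecreasing, and
\begin{equation}\label{strict}
\sup_{t\ge t_0}\frac{t\dot\beta(t)}{\beta(t)}<\frac{1-2\theta}{\theta}.
\end{equation}
We prove these three theorems in full, and we obtain weak convergence without any of the additional hypotheses. The main step is to show that, under \eqref{fast},
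\[
\Lr(x(t),\mu)-\Lr(y,\lambda(t))\le C\,\frac{1+\|(y,\mu)\|^2}{t^2\beta(t)}
\qquad\text{for all }(y,\mu)\in\X\times\Y .
\]
Particular choices of $(y,\mu)$ give the rates. Passing to a weak limit gives the definition of a saddle point.

\subsection{Related works}
\subsubsection{Inertial systems without constraints}

Su et al.\ \cite{SBC} introduced $\ddot x+\frac\alpha t\dot x+\nabla f(x)=0$ as a model of Nesterov's method. Attouch et al.\ \cite{ACPR} proved weak convergence of its trajectories for $\alpha>3$, and a Tikhonov term was added in \cite{ACR}. Jang and Ryu \cite{JR} settled the case $\alpha=3$ in finite dimensions by subtracting the energies centered at two cluster points. See Bo\c t et al.\ \cite{BFN} for the algorithm in Hilbert spaces. Our proof that the cluster point is unique is this subtraction argument.

\subsubsection{Inertial primal-dual systems for Problem \eqref{P}}

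System \eqref{S} with $\beta\equiv1$ and $\epsilon\equiv0$ is due to Zeng et al.\ \cite{ZLC}. Bo\c t and Nguyen \cite{BN} proved weak convergence of its trajectories. Their method was extended to time scaling by Hulett and Nguyen \cite{HN}, and to System \eqref{S} in \cite{ZHF}. It passes through a long estimate of $\int t\beta\|A^T(\lambda-\lambda^*)\|^2dt$.

The simplest proofs that we know are more recent. They treat $\epsilon\equiv0$ and include $\alpha=3$. He et al.\ \cite{HHXF} work in finite dimensions without a Lipschitz gradient and also allow time scaling. He and Fang \cite{HF} consider finite-dimensional bilinear saddle problems. Bo\c t and Schindler \cite{BS} study a stochastic version in separable Hilbert spaces with a Lipschitz gradient. All three use the subtraction argument. To place the cluster points in $\Omega$, the proofs in \cite{HHXF,BS} take three steps:
\begin{itemize}
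\item[(a)] a separate estimate shows that $Ax(t)\to b$;
\item[(b)] compactness or Lipschitz continuity shows that $\nabla f(x(t))\to\nabla f(x^*)$;
\item[(c)] the primal equation is solved as a linear equation for $A^T(\lambda(t)-\lambda^*)$, and the resulting integrals are estimated.
\end{itemize}
The proof in \cite{HF} carries out (b), and then (a) and (c) together in the product space. Our proof omits these steps. In their place stands the sign argument of Lemma \ref{sign}.

The energy itself is that of \cite{BN,HN,ZHF}. Bo\c t and Nguyen \cite{BN} already let its reference multiplier vary, with a feasible primal reference point, to estimate $\|Ax-b\|$. Bounding the gap at all comparison points is classical for ergodic averages of primal-dual algorithms; see Nemirovski \cite{Nem} and Chambolle and Pock \cite{CP}. Our contribution is to observe that such a bound holds along the trajectory of System \eqref{S}, that it follows in a few lines from the energy identity, and that it makes (a)--(c) unnecessary.

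\subsection{Organization}

Section 2 proves the gap estimate. Section 3 deduces the rates, and Section 4 deduces weak convergence. Section 5 is a complement on the slow regime of \cite[Theorem 5.1]{ZHF}. One clause of that theorem is obtained only under an additional condition, which its original proof also relies on; see Remark \ref{caveat}. Two elementary lemmas are proved in the Appendix.

\section{Minimization properties}

We use the standard change of time $t=t_0e^{\theta s}$, $s\ge0$, and keep the same letters for functions of $s$. A prime denotes $\frac{d}{ds}=\theta t\frac{d}{dt}$. Put
\[
\kappa=(\alpha-1)\theta-1\ge0,\qquad w=\theta^2t^2\beta,\qquad
I=\int_0^sw\epsilon\,d\sigma=\theta\int_{t_0}^t\tau\beta(\tau)\epsilon(\tau)\,d\tau .
\]
Since $w'/w=2\theta+\theta t\dot\beta/\beta$, condition \eqref{scal} says that $w'\le w$. Let
\[
\varphi=f+\frac\rho2\|A\cdot-b\|^2+\frac\epsilon2\|\cdot\|^2,\qquad (u,v)=z+z' .
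\]
As $\theta^2t^2(\ddot z+\frac\alpha t\dot z)=z''+(1+\kappa)z'$, System \eqref{S} becomes
\begin{equation}\label{S2}
(z+z')'=-\kappa z'-w\,\big(\nabla\varphi(x)+A^Tv,\ b-Au\big).
\end{equation}
For an arbitrary point $\zeta=(y,\mu)\in\X\times\Y$, define $\E_\zeta=Q_\zeta+wG_\zeta$, where
\[
Q_\zeta=\frac12\|z+z'-\zeta\|^2+\frac\kappa2\|z-\zeta\|^2,\qquad
G_\zeta=\Lr(x,\mu)-\Lr(y,\lambda)+\frac\epsilon2\|x\|^2 .
\]
If $\zeta\in\Omega$, then $G_\zeta\ge0$. In general $G_\zeta$ may have either sign.

\begin{lemma}\label{energy}
Suppose that Assumption \ref{A} holds and that $z$ solves System \eqref{S}. For every $\zeta=(y,\mu)\in\X\times\Y$,
\begin{equation}\label{dE}
\E_\zeta'+\kappa\|z'\|^2+\frac{\rho w}2\|A(x-y)\|^2\le(w'-w)G_\zeta+\frac w2\big(\epsilon\|y\|^2+\epsilon'\|x\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $B(x,\lambda)=\langle\mu,Ax-b\rangle-\langle\lambda,Ay-b\rangle$. By \eqref{S2} and the identity $\langle u-y,A^Tv\rangle+\langle v-\mu,b-Au\rangle=B(u,v)$,
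\[
Q_\zeta'=-\kappa\|z'\|^2-w\big(\langle\nabla\varphi(x),x+x'-y\rangle+B(u,v)\big).
\]
Next, $G_\zeta=\varphi(x)-\varphi(y)+\frac\epsilon2\|y\|^2+B(z)$. Since $B$ is affine, $B(z)+(B(z))'=B(u,v)$. Hence
\[
G_\zeta+G_\zeta'=\varphi(x)-\varphi(y)+\langle\nabla\varphi(x),x'\rangle+B(u,v)+\frac12\big(\epsilon\|y\|^2+\epsilon'\|x\|^2\big).
\]
Inserting both formulas in $\E_\zeta'=Q_\zeta'+w(G_\zeta+G_\zeta')+(w'-w)G_\zeta$, we find that the right side of \eqref{dE} equals
\[
\E_\zeta'+\kappa\|z'\|^2+w\big[\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\big].
\]
The bracket is at least $\frac\rho2\|A(x-y)\|^2$, because $f+\frac\epsilon2\|\cdot\|^2$ is convex.
\end{proof}

The term $(w'-w)G_\zeta$ has the wrong sign only when $G_\zeta<0$. At such times $\E_\zeta\le Q_\zeta$, so no differential inequality is needed.

\begin{lemma}\label{sign}
Let $Q$, $G$ and $w>0$ be $C^1$ functions on $[s_0,+\infty)$ with $w'\le w$. Suppose that $\E=Q+wG$ satisfies $\E'\le(w'-w)G+g$, where $g\ge0$ is continuous. Then
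\[
\E(s)\le\max\Big\{\E(s_0),\ \max_{[s_0,s]}Q\Big\}+\int_{s_0}^sg,\qquad s\ge s_0 .
\]
\end{lemma}

\begin{proof}
Let $\sigma$ be the last time in $[s_0,s]$ at which $G\le0$, so that $\E(\sigma)\le Q(\sigma)$. If there is no such time, let $\sigma=s_0$. On $(\sigma,s)$ we have $G>0$, hence $\E'\le g$. Integrate from $\sigma$ to $s$.
\end{proof}

\begin{theorem}\label{gap}
Suppose that Assumption \ref{A} holds and that $(x,\lambda)$ solves System \eqref{S}. There is a constant $C$ such that, for all $t\ge t_0$ and all $\zeta=(y,\mu)\in\X\times\Y$,
\begin{equation}\label{key}
\Lr(x(t),\mu)-\Lr(y,\lambda(t))\le C\,\frac{(1+\|\zeta\|^2)(1+I(t))}{t^2\beta(t)} .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{dE} and $\epsilon'\le0$,
\[
\E_\zeta'\le(w'-w)G_\zeta+\tfrac12\|y\|^2I' .
\]
First take $\zeta=z^*=(x^*,\lambda^*)\in\Omega$. Since $G_{z^*}\ge0$, we get $Q_{z^*}\le\E_{z^*}\le\E_{z^*}(0)+\frac12\|x^*\|^2I$. For arbitrary $\zeta$ we have
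\begin{equation}\label{shift}
Q_\zeta\le2Q_{z^*}+(1+\kappa)\|\zeta-z^*\|^2 ,
\end{equation}
so $Q_\zeta\le C_1(1+\|\zeta\|^2)(1+I)$. Also $\E_\zeta(0)\le C_2(1+\|\zeta\|^2)$, because $f$ has a continuous affine minorant. As $I$ is nondecreasing, Lemma \ref{sign} gives $\E_\zeta\le C_3(1+\|\zeta\|^2)(1+I)$. None of these constants depends on $\zeta$. The left side of \eqref{key} is at most $\E_\zeta/w$.
\end{proof}

\section{Fast convergence rates}

Given $z^*=(x^*,\lambda^*)\in\Omega$, write $F=\Lr(\cdot,\lambda^*)-f^*\ge0$. For the gradient estimates in (iv) below, and only there, we use a standard fact \cite[Theorem 18.15]{BC}: a convex function $\psi$ on $\X$ with $\ell$-Lipschitz gradient satisfies, for all $p,q\in\X$,
\begin{equation}\label{smooth}
\frac1{2\ell}\|\nabla\psi(p)-\nabla\psi(q)\|^2\le\psi(p)-\psi(q)-\langle\nabla\psi(q),p-q\rangle\le\frac\ell2\|p-q\|^2 .
\end{equation}

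\begin{theorem}\label{rates}
Suppose that Assumption \ref{A} and condition \eqref{fast} hold. Let $z=(x,\lambda)$ solve System \eqref{S}, and let $z^*=(x^*,\lambda^*)\in\Omega$. Then $\E_{z^*}$ has a finite limit, $z$ is bounded, and $\|\dot z(t)\|=\mathcal{O}(1/t)$. Moreover:
\begin{itemize}
\item[(i)] The functions $\rho t\beta\|Ax-b\|^2$, $t\beta\epsilon\|x\|^2$ and $\kappa t\|\dot z\|^2$ are integrable on $[t_0,+\infty)$.
\item[(ii)] Each of $F(x)$, $\mathcal{L}(x,\lambda^*)-f^*$, $|f(x)-f^*|$ and $\|Ax-b\|$ is $\mathcal{O}\big(\frac1{t^2\beta(t)}\big)$.
\item[(iii)] If \eqref{strict} holds, then $t\beta F(x)$ is integrable on $[t_0,+\infty)$.
\item[(iv)] If $\nabla f$ is $L$-Lipschitz continuous with $L>0$, then
\[
\|\nabla f(x)-\nabla f(x^*)\|+\|\nabla f(x)+A^T\lambda\|=\mathcal{O}\Big(\frac1{t\sqrt{\beta(t)}}\Big).
\]
If \eqref{strict} holds as well, then $t\beta\|\nabla f(x)-\nabla f(x^*)\|^2$ is integrable on $[t_0,+\infty)$.
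\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{fast}, $I$ has a finite limit. By \eqref{dE},
\[
\Big(\E_{z^*}-\tfrac12\|x^*\|^2I\Big)'+(w-w')G_{z^*}+\kappa\|z'\|^2+\frac{\rho w}2\|Ax-b\|^2\le0 .
\]
The last three terms are nonnegative, and $\E_{z^*}\ge0$. Hence $\E_{z^*}$ converges and these three terms are integrable in $s$. In particular $z+z'$ is bounded. By Lemma \ref{ode}, $z$ is bounded, and then so is $z'=\theta t\dot z$.

(i) and (iii). Use $w\,ds=\theta t\beta\,dt$, $\|z'\|^2ds=\theta t\|\dot z\|^2dt$ and the boundedness of $x$. Condition \eqref{strict} says that $w-w'\ge cw$ for some $c>0$, and $G_{z^*}\ge F(x)$.

(ii) Take $\zeta=(x^*,\lambda^*+e)$ in \eqref{key} and maximize over $\|e\|\le1$. This gives $F(x)+\|Ax-b\|=\mathcal{O}(1/w)$. The other two estimates follow from
\[
0\le\mathcal{L}(x,\lambda^*)-f^*=f(x)-f^*+\langle\lambda^*,Ax-b\rangle\le F(x).
\]

(iv) By \eqref{smooth} and $\nabla f(x^*)=-A^T\lambda^*$, we have $\|\nabla f(x)-\nabla f(x^*)\|^2\le2LF(x)$, so (ii) and (iii) apply. Now let $r=\nabla_x\Lr(x,\lambda)$ and $\ell=L+\rho\|A\|^2$. At each time, use \eqref{key} with $\zeta=(x-r/\ell,\lambda)$. These points form a bounded set, so \eqref{smooth} yields
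\[
\frac{\|r\|^2}{2\ell}\le\Lr(x,\lambda)-\Lr(x-r/\ell,\lambda)=\mathcal{O}(1/w).
\]
Finally, $\nabla f(x)+A^T\lambda=r-\rho A^T(Ax-b)$.
\end{proof}

\begin{remark}
Theorem \ref{rates} contains \cite[Theorems 3.1 and 4.1]{ZHF}. Part (iv) improves the rate $o(t^{-1/2}\beta^{-1/4})$ given there for $\|\nabla f(x)+A^T\lambda\|$. For $\beta\equiv1$ and $\epsilon\equiv0$, the rate $\mathcal{O}(1/t)$ is in \cite{BS}, and $o(1/t)$ is in \cite{HF} for noncritical parameters in finite dimensions.
\end{remark}

\section{Weak convergence of the trajectory}

We now prove the main theorem. From Section 3 it uses only the boundedness of $z$ and the convergence of $\E_{z^*}$.

\begin{theorem}\label{weak}
Suppose that Assumption \ref{A} and condition \eqref{fast} hold. Then every solution $z(t)=(x(t),\lambda(t))$ of System \eqref{S} converges weakly to a point of $\Omega$ as $t\to+\infty$.
\end{theorem}

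\begin{proof}
Since $z$ is bounded, it suffices to show that its weak sequential cluster points lie in $\Omega$ and coincide.

Let $(\tilde x,\tilde\lambda)$ be such a point. For fixed $(y,\mu)$, the right side of \eqref{key} tends to zero. The left side is a continuous convex function of $(x(t),\lambda(t))$, hence weakly lower semicontinuous. Therefore
\[
\Lr(\tilde x,\mu)\le\Lr(y,\tilde\lambda)\qquad\text{for all }(y,\mu)\in\X\times\Y .
\]
Taking $y=\tilde x$ and $\mu=\tilde\lambda$ in turn shows that $(\tilde x,\tilde\lambda)\in\Omega$.

Let $z_i=(x_i,\lambda_i)\in\Omega$, $i=1,2$, be two cluster points. As in \cite{JR,HHXF}, we subtract their energies. By \eqref{same}, $G_{z_1}-G_{z_2}=\langle\lambda_1-\lambda_2,A(x-x_1)\rangle=0$. Thus, with $h=\langle z,z_2-z_1\rangle$,
\[
\E_{z_1}-\E_{z_2}=Q_{z_1}-Q_{z_2}=h'+(1+\kappa)h+\text{constant}.
\]
The left side converges, so $h$ converges by Lemma \ref{ode}. Its limit equals both $\langle z_1,z_2-z_1\rangle$ and $\langle z_2,z_2-z_1\rangle$. Hence $z_1=z_2$.
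\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem 4.2]{ZHF} imply ours, since $t^2\beta(t)\to+\infty$ when $\beta$ is positive and nondecreasing. Theorem \ref{weak} also covers $\alpha=3$, $\theta=\frac1{\alpha-1}$, $\rho=0$ and equality in \eqref{scal}. Its proof never passes to the limit in $\nabla f(x(t))$. This is why it needs neither the finite dimension assumed in \cite{HHXF,HF} nor the Lipschitz gradient assumed in \cite{BN,HN,ZHF,BS}.
\end{remark}

\section{Strong convergence to the minimal norm solution}

Let $\bar x$ be the solution of Problem \eqref{P} of minimal norm, and choose $\lambda^*$ with $(\bar x,\lambda^*)\in\Omega$. We now replace \eqref{fast} by
\begin{equation}\label{slow}
\lim_{t\to+\infty}t^2\beta(t)\epsilon(t)=+\infty .
\end{equation}
Thus $w\epsilon\to+\infty$, and so $w\to+\infty$. The distinction between (ii) and (iii) below follows \cite{ACR,ZHF}.

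\begin{theorem}\label{strong}
Suppose that Assumption \ref{A} and condition \eqref{slow} hold, and let $(x,\lambda)$ solve System \eqref{S}. Then:
\begin{itemize}
\item[(i)] $\liminf_{t\to+\infty}\|x(t)-\bar x\|=0$.
\item[(ii)] If $\|x(t)\|\ge\|\bar x\|$ for all large $t$, then $x(t)\to\bar x$ strongly.
\item[(iii)] If $\|x(t)\|\le\|\bar x\|$ for all large $t$ and $I(t)=o(t^2\beta(t))$, then $x(t)\to\bar x$ strongly.
\end{itemize}
\end{theorem}

\begin{proof}
Put $N=\frac12(\|\cdot\|^2-\|\bar x\|^2)$. For $\mu\in\Y$, let
\[
\Gamma_\mu=\Lr(x,\mu)-f^*+\epsilon N(x),\qquad
H_\mu=Q_{(\bar x,\mu)}+w\Gamma_\mu=\E_{(\bar x,\mu)}-\tfrac12w\epsilon\|\bar x\|^2 .
\]
Then \eqref{dE} gives
\begin{equation}\label{dH}
H_\mu'\le(w'-w)\Gamma_\mu+w\epsilon'N(x).
\end{equation}

(i) Suppose that $\|x-\bar x\|\ge2\delta>0$ at all large times. For $\eta>0$, let $x_\eta$ minimize $F+\frac12\|A\cdot-b\|^2+\eta N$. Comparison with $\bar x$ gives
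\[
0\le F(x_\eta)+\tfrac12\|Ax_\eta-b\|^2\le-\eta N(x_\eta)\le\tfrac\eta2\|\bar x\|^2 ,
\]
so $x_\eta\to\bar x$ as $\eta\to0$ by Lemma \ref{minnorm}. Put $c=\delta^2/4$, and fix $\eta$ with $\|x_\eta-\bar x\|\le\delta$ and $N(x_\eta)\ge-c$. Let
\[
\nu=(Ax_\eta-b)/\eta,\qquad M=N+\langle\nu,A\cdot-b\rangle .
\]
The function $F/\eta+M$ is $1$-strongly convex. At $x_\eta$ its gradient vanishes and its value is at least $-c$. Hence $F(x)/\eta+M(x)\ge\delta^2/2-c=c$ at all large times.

Let $\Gamma$, $Q$ and $H$ denote $\Gamma_\mu$, $Q_{(\bar x,\mu)}$ and $H_\mu$ at the moving multiplier $\mu=\lambda^*+\epsilon\nu$. At large times $\epsilon\le\eta/2$, and so
\[
\Gamma=F(x)+\epsilon M(x)\ge\tfrac12F(x)+c\epsilon,\qquad -M(x)\le F(x)/\eta\le2\Gamma/\eta .
\]
By \eqref{dH}, the chain rule and Young's inequality,
\begin{align*}
H'&\le(w'-w)\Gamma+w\epsilon'M(x)-\epsilon'\langle\nu,\ v-\mu+\kappa(\lambda-\mu)\rangle\\
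&\le|\epsilon'|\Big(\frac2\eta w\Gamma+Q+\frac{1+\kappa}2\|\nu\|^2\Big)\le C|\epsilon'|(1+H).
\end{align*}
Since $|\epsilon'|$ is integrable, $H$ is bounded. This contradicts $H\ge cw\epsilon\to+\infty$.

(ii) At large times $N(x)\ge0$, so \eqref{dH} gives $H_\mu'\le(w'-w)\Gamma_\mu$ for each fixed $\mu$. As $\Gamma_{\lambda^*}\ge0$, the function $H_{\lambda^*}$ is eventually nonincreasing. Thus $Q_{(\bar x,\lambda^*)}$ and $w\epsilon N(x)$ are bounded, and $\|x\|\to\|\bar x\|$. By \eqref{shift} and Lemma \ref{sign}, every $H_\mu$ is bounded above. Hence $\limsup\Lr(x,\mu)\le f^*$ for every $\mu$, and Lemma \ref{minnorm} applies.

(iii) By \eqref{key} with $y=\bar x$, we have $\limsup\Lr(x,\mu)\le f^*$ for every $\mu$. Lemma \ref{minnorm} applies again.
\end{proof}

\begin{remark}\label{caveat}
The statement of \cite[Theorem 5.1]{ZHF} also assumes $\int_{t_0}^{+\infty}\beta(t)\epsilon(t)t^{-1}dt<+\infty$. Parts (i) and (ii) do not need this. By dominated convergence it gives $I(t)=o(t^2)$, so it implies the condition on $I$ in (iii) whenever $\liminf\beta>0$. That lower bound is absent from the statement in \cite{ZHF}, but the proof there uses it to conclude that a gap of order $o(1/\beta)$ tends to zero. We neither prove nor disprove the clause on the interior of the ball without such a condition. For strong convergence without ball conditions in a related mixed-order system, see Li and Xiao \cite{LX}.
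\end{remark}

\appendix
\section{Some auxiliary results}
\renewcommand{\thelemma}{A.\arabic{lemma}}

Both lemmas are standard. The second is used only in Section 5.

\begin{lemma}\label{ode}
Let $\gamma>0$, and let $h$ be a $C^1$ function from $[0,+\infty)$ to a Hilbert space. If $g=h'+\gamma h$ is bounded, then $h$ is bounded. If $g$ converges, then $h$ converges.
\end{lemma}

\begin{proof}
We have $h(s)=e^{-\gamma s}h(0)+\int_0^se^{-\gamma\sigma}g(s-\sigma)\,d\sigma$. This gives the first claim, and dominated convergence gives the second.
\end{proof}

\begin{lemma}\label{minnorm}
Let $\bar x$ be the minimal norm solution of Problem \eqref{P}. If $\limsup\|x_n\|\le\|\bar x\|$ and $\limsup\Lr(x_n,\mu)\le f^*$ for every $\mu\in\Y$, then $x_n\to\bar x$ strongly.
\end{lemma}

\begin{proof}
A weak cluster point $\tilde x$ satisfies $\sup_\mu\Lr(\tilde x,\mu)\le f^*$, so it solves Problem \eqref{P}. It also satisfies $\|\tilde x\|\le\|\bar x\|$, so $\tilde x=\bar x$. Thus $x_n\rightharpoonup\bar x$, and $\limsup\|x_n-\bar x\|^2=\limsup\|x_n\|^2-\|\bar x\|^2\le0$.
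\end{proof}

\end{document}
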